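# Linear Programming with Testing Is PSPACE-Hard to Approximate within $N^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimization with testing, the $N$ coefficients of a linear objective are independent random variables with known distributions, and each can be observed for a fixed fee before a solution is chosen. We consider nonnegative coefficients and solutions, and minimize the expected value of the solution plus the fees. Attias (2016) showed that myopic policies are optimal in several cases where the deterministic problem is solved greedily, and pointed to shortest paths and general problems as the next targets. In every such problem, either testing nothing or testing everything is within a factor $N$ of the optimum.

We prove lower bounds for three problems whose deterministic versions are solvable in polynomial time. They hold for every fixed $\varepsilon>0$, even with unit fees and i.i.d. coefficients that are uniform on two values.

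1. *Shortest path with testing* cannot be approximated within $2^{(\log N)^{1-\varepsilon}}$ in polynomial time, assuming the Almost-Exponential Time Hypothesis.
2. *1-median with testing* in a directed acyclic network is PSPACE-hard to approximate within $N^{1/4-\varepsilon}$.
3. *Linear programming with testing*, with polynomially many additional variables of cost zero, is PSPACE-hard to approximate within $N^{1-\varepsilon}$. The trivial policy therefore has the best possible exponent unless BPP = PSPACE.

For linear programs with equal means, it is also PSPACE-hard to decide whether to test at all, even with a slack of $N^{1-\varepsilon}$ in the fee. The PSPACE reductions use the random coefficients as a hash function, and need no cryptographic assumption.

## 1 Introduction

A planner who has to optimize uncertain costs can often pay to learn some of them first. The testing model of Attias (2016), developed in part with Shaposhnik, describes this situation by a linear objective $\sum_i W_ix_i$ over a fixed feasible set. The coefficients are independent, and a test reveals one of them at cost $c$. A policy chooses tests adaptively and then returns a solution.

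As an example, take a utility that must lay a pipeline between two sites and can survey any segment of terrain beforehand. This is shortest path with testing. As a second example, suppose that the utility must choose the site of a depot and a route from it to each of several clients. This is 1-median with testing. With known costs, both problems are solved by a few shortest-path computations.

Attias proved that a myopic policy, which looks one test ahead, is optimal for spanning trees with i.i.d. weights (Theorem 3.17 there). The same work shows that a myopic rule decides optimally when to stop over every polymatroid, if the means are equal (Theorem 3.11). It formulates a general testing problem, names shortest path as a further goal, and conjectures that myopic optimality requires a greedy algorithm for the deterministic problem.

This raises a more basic question. If the deterministic problem is easy but not greedy, is there *any* efficient policy with a useful guarantee? We show that in general there is none, unless BPP = PSPACE.

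**Random Coefficients as a Hash Function.** A policy that makes few tests sees the coefficients as an algorithm sees a random oracle. It may compute without limit, but it cannot predict values that it has not queried. We arrange the coefficients into a hash function. By testing, a policy can hash a long string to a short name, and with few tests it is unlikely to find two strings with the same name. A feasible solution of value zero consists of a name and, for each clause of a formula, a string with that name that satisfies the clause. Such solutions are easy to optimize over, since there are only polynomially many names. But a policy that finds one cheaply must use the same string for all clauses. The hash values also provide the challenges of an interactive proof, which raises the hardness from NP to PSPACE.

### 1.1 Our Results

We go from the most specific problem to the most general one. All logarithms are binary.

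**Shortest Path with Testing.** Under the Almost-Exponential Time Hypothesis, the optimal expected cost cannot be approximated in polynomial time within $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the number of edges (Theorem 2.9). The graph may be undirected, or directed and acyclic, and all lengths are i.i.d. The bound also holds if every edge of the returned path must be tested. Singla (2018) asked for an approximation guarantee in that model, and our result rules out a polylogarithmic one under this hypothesis.

**1-Median with Testing.** In a directed acyclic network with $N$ arcs of i.i.d. lengths, approximation within $N^{1/4-\varepsilon}$ is PSPACE-hard (Theorem 3.8).

**Linear Programming with Testing.** Our main result is that approximation within $N^{1-\varepsilon}$ is PSPACE-hard (Theorem 4.4). Here $N$ counts the random coefficients, and the program has size polynomial in $N$. A trivial policy has ratio $N$ (Proposition 2.1), so the exponent is tight.

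**Additional Results.** For linear programs with equal means, the stopping decision is PSPACE-hard even with a slack of $N^{1-\varepsilon}$ in the testing cost (Corollary 4.5). The factor $N^{1-\varepsilon}$ also holds for stochastic shortest paths, for the regret against full information, and for evaluating monotone circuits under the uniform distribution (Corollaries 4.6 and 4.7).

### 1.2 Related Work

Selection with testing is the Pandora's box problem of Weitzman (1979) with nonobligatory inspection (Doval, 2018). It is NP-hard (Fu, Li and Liu, 2023), and its profit admits a PTAS (Fu, Li and Liu, 2023; Beyhaghi and Cai, 2023). Singla (2018) converts greedy-like algorithms into policies when inspection is obligatory. Scully and Doval (2024) remove the obligation at a loss of $4/3$ in the cost, and Chawla, Christou and Dang (2025) obtain a $1-1/e$ fraction of the profit for matroids.

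Hardness of approximation is known for other information-gathering problems. Examples involve constraints on the testing order (Boodaghians et al., 2020), a hard budget (Goel, Guha and Munagala, 2010), and correlated variables (Krause and Guestrin, 2009). Condon et al. (1997) proved PSPACE-hardness of approximation for stochastic problems in which the order of moves is prescribed. Our instances have none of these features.

Optimal testing of $s$–$t$ connectivity is NP-hard (Fu et al., 2017), as is optimal evaluation of monotone DNF formulas (Allen et al., 2017). The deterministic minimum label path problem, which resembles the instances of Section 4, is hard to approximate within almost polynomial factors (Hassin, Monnot and Segev, 2007). We know of no earlier polynomial lower bound for minimizing expected cost with independent coefficients, unrestricted tests and a tractable deterministic problem.

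Several of our tools come from cryptography. We use the iterated hashing of Merkle (1989) and Damgård (1989), and derive challenges from hash values as in Fiat and Shamir (1986) and Micali (2000). The soundness argument follows the round-by-round method of Canetti et al. (2019). Building a wide hash function from small tables, with addresses that restrict the inputs an adversary can evaluate, is an idea of Maurer and Tessaro (2007). Huang, Ilango and Ren (2023) used cryptographic constructions to prove unconditional NP-hardness in meta-complexity. In our setting the hash function must be built from coefficients that a solution can only require to be zero. It is therefore many-valued, and the analysis has to allow for that.

## 2 Shortest Path with Testing

This section sets up the model and two lemmas that all our reductions use. It then reduces densest subgraph to shortest path with testing.

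### 2.1 Problem Formulation

An instance consists of a nonempty compact set $X\subseteq\mathbb R_+^N$, independent nonnegative coefficients $W_1,\dots,W_N$ with finite means, and a cost $c>0$. A policy makes a random number $T$ of tests, returns some $x\in X$, and pays $cT+W\cdot x$. Let $J^{\rm opt}$ be the least expected payment. Write $\varphi(w)=\min_{x\in X}w\cdot x$, so that stopping at once costs $J^{\rm stop}=\varphi(\mathbb E W)$. In *shortest path with testing*, $X$ consists of the incidence vectors of the $s$–$t$ paths in a graph.

A policy is *efficient* if a possibly randomized polynomial-time algorithm computes its actions. It has *ratio* $\alpha$ if its expected payment is always at most $\alpha J^{\rm opt}$.

> **Policy 1.** If $J^{\rm stop}\le Nc$, stop at once. Otherwise, test all coefficients. In either case, return a solution of least conditional expected value.

**Proposition 2.1.** *For $N\ge2$, Policy 1 has ratio $N$.*

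*Proof.* A deterministic policy either stops at once or pays for a test. Hence $J^{\rm opt}\ge\min\{J^{\rm stop},\,c+\mathbb E\varphi(W)\}$, which settles the case $J^{\rm stop}\le Nc$. Otherwise Policy 1 pays $Nc+\mathbb E\varphi(W)$. This is at most $N(c+\mathbb E\varphi(W))$, and it is at most $2J^{\rm stop}$ because $\varphi$ is concave. ∎

### 2.2 Easy and Hard Feasible Sets

Each of our reductions maps an input of size $n$ to an implicitly described finite set $X$ of nonzero nonnegative integer vectors, and to positive integers $k$ and $K$. The numbers $N$, $k$, $K$ and $L=\max_{x\in X}\|x\|_1$ are at most polynomial in $n$. We always take $n$ sufficiently large. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly over inputs and policies.

**Definition 2.2.** In the *fair instance* with mean $K$, we have $c=1$ and the $W_i$ are i.i.d. uniform on $\{0,2K\}$. A coefficient is *open* if it equals $0$. A policy *succeeds* if, when it stops, some $x\in X$ is supported on coefficients that were tested and found open.

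- $X$ is *$k$-easy* if some policy makes at most $k$ tests and succeeds except with negligible probability.
- $X$ is *$K$-hard* if every policy satisfies $\Pr(\text{success})\le\mathbb E[T]/K$.

**Lemma 2.3.** *Consider the fair instance with mean $K$. If $X$ is $k$-easy, then $J^{\rm opt}\le2k$. If $X$ is $K$-hard, then $J^{\rm opt}\ge K$. Both statements remain true if the support of the returned solution must be tested.*

*Proof.* In the easy case, run the given policy, and test everything if it fails. A failure adds at most $N+2KL$ to the payment and has negligible probability.

In the hard case, suppose that a policy stops without success. Every $x\in X$ then uses a coefficient that is untested or equals $2K$, so its conditional expected value is at least $K$. The expected payment is thus at least $\mathbb E[T]+K(1-\Pr(\text{success}))\ge K$. ∎

If $K\ge4\alpha k$, then an $\alpha$-approximation of $J^{\rm opt}$ separates the two cases. So does an efficient policy of ratio $\alpha$, with bounded error. Its expected payment is at most $K/2$ in one case and at least $K$ in the other, and since payments lie in $[0,N+2KL]$, polynomially many simulations tell these apart.

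**Lemma 2.4.** *Let $K_0\ge3$ be an integer that is at most polynomial in $n$. Suppose that every deterministic policy with $1\le T\le K_0$ succeeds with probability at most $\mathbb E[T]/K_0$ plus a negligible term. Then $X$ is $\lfloor K_0/3\rfloor$-hard.*

*Proof.* By averaging, it suffices to treat deterministic policies. One that makes no test cannot succeed, so assume $T\ge1$. Truncate the policy after $K_0$ tests. This changes the outcome with probability at most $\Pr(T>K_0)\le\mathbb E[T]/K_0$. The negligible term is at most $1/K_0\le \mathbb E[T]/K_0$. Hence the original policy succeeds with probability at most $3\mathbb E[T]/K_0$. ∎

A *switch* is a set of coefficients, and it is open if all of them are. We will use the standard bound that a binomial variable with mean at most $\theta$ exceeds $6\theta$ with probability at most $2^{-6\theta}$.

### 2.3 A Network Built from a Graph

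The Almost-Exponential Time Hypothesis (Almost-ETH) says that there is no $\gamma>0$ for which 3SAT on $v$ variables can be decided in time $O(2^{v^{1-\gamma}})$. The density of a graph is the fraction of its vertex pairs that are edges.

**Theorem 2.5** (Manurangsi, 2026, Theorem 1). *Fix $\varepsilon\in(0,1)$ and let $\rho=2^{-(\log n)^{1-\varepsilon}}$. Under Almost-ETH, no polynomial-time algorithm, given an $n$-vertex graph $H$ and an integer $a\le n$, distinguishes the case that $H$ has an $a$-clique from the case that all its $a$-vertex subgraphs have density at most $\rho$.*

We may assume that $H$ has an edge and that $a\ge\rho^{-1/2}$, since otherwise the cases are trivial to distinguish. Choose powers of two $M\in[a,2a)$ and $\kappa\in[\log^2n,\,2\log^2n)$, and put
$$p=\kappa/M,\qquad q=\kappa/M^2.$$

The network has terminals $s,t$. For each vertex $v$ of $H$ it has $M$ left vertices and $M$ right vertices, called the *copies* of $v$. These are joined by internally disjoint paths, each of which is a switch.

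- A *gate* joins $s$ to each left copy, and a gate joins each right copy to $t$. A gate has $\log(1/p)$ edges, so it is open with probability $p$.
- For each ordered pair $(u,v)$ of adjacent vertices, a *bridge* joins each left copy of $u$ to each right copy of $v$. A bridge has $\log(1/q)$ edges, so it is open with probability $q$.

There are $N\le n^5$ edges. They may be left undirected or oriented from $s$ towards $t$, and the proofs below cover both choices.

**Lemma 2.6.** *If $H$ has an $a$-clique, then $X$ is $k$-easy for $k=6M^2\log M$.*

*Proof.* Test the $2aM$ gates of the clique's vertices. Except with probability $2ae^{-\kappa}$, each of these vertices has a left copy and a right copy with open gates. Fix one of each, and test the $a(a-1)\ge M^2/8$ bridges between the fixed copies. None of them is open with probability at most $e^{-\kappa/8}$. We tested at most $3M^2$ switches, each with at most $2\log M$ edges. ∎

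**Lemma 2.7.** *If all $a$-vertex subgraphs of $H$ have density at most $\rho$, then $X$ is $\lfloor GM^2/3\rfloor$-hard, where $G=\lfloor\rho^{-1/10}\rfloor$.*

*Proof.* Let $e(S)$ count the ordered adjacent pairs in a vertex set $S$. If $|S|\ge a$, averaging over subsets gives $e(S)\le\rho|S|^2$. If $|S|<a$, then $e(S)\le\min\{|S|^2,\rho a^2\}$. In both cases,
$$e(S)\le\sqrt\rho\,|S|\max\{|S|,a\}.\tag{1}$$

Consider a deterministic policy with at most $K_0=GM^2$ tests. When it first tests an edge of a switch, we say that it *reads* the switch, and we reveal the whole switch for the analysis. Given everything revealed earlier, a newly read gate or bridge is open with probability $p$ or $q$, respectively. A copy is *active* if it is an endpoint of a switch that was read and is open.

Call a state *normal* if the open switches read so far include

- at most $12\kappa$ gates at the copies of any one vertex,
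- at most $6\kappa GM$ gates in total, and
- at most $6\kappa G$ bridges.

These counts are dominated by binomial variables with means $2\kappa$, $\kappa GM$ and $\kappa G$. So all states are normal except with negligible probability. Put $\nu=24\kappa G$. In a normal state each vertex has at most $\nu$ active copies, and at most $\nu M$ copies are active in total.

Suppose the policy succeeds, and consider the last switch to be read on an open path that it found. At the time of that read, the switch was either

1. a bridge with two active endpoints, or
2. a gate at an endpoint of an open bridge that had already been read.

Let $\mathcal A$ be the set of active copies in the last normal state. Apply (1) to the vertices that have a copy in $\mathcal A$. It shows that at most $\nu^3\sqrt\rho\,M|\mathcal A|$ bridges have both endpoints in $\mathcal A$, and this bounds the number of reads of the first kind made in normal states. Also $\mathbb E|\mathcal A|\le(p+2q)\mathbb E[T]\le3p\,\mathbb E[T]$. Each copy has one gate, so the expected number of reads of the second kind is at most $2q\,\mathbb E[T]$.

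Up to a negligible term, the probability of success is therefore at most
$$pq\,(3\nu^3\sqrt\rho\,M+2)\,\mathbb E[T]\ \le\ 5\cdot24^3\,\kappa^5G^4\sqrt\rho\;\frac{\mathbb E[T]}{K_0},$$
where we used $\sqrt\rho\,M\ge1$. Since $\kappa^5G^4\sqrt\rho\le\kappa^5\rho^{1/10}\to0$, Lemma 2.4 applies. ∎

### 2.4 Hardness of Shortest Path with Testing

**Observation 2.8.** *For $K=\lfloor GM^2/3\rfloor$ and $k=6M^2\log M$, we have $K/k=\Omega(\rho^{-1/10}/\log n)$.*

**Theorem 2.9.** *Fix $\varepsilon\in(0,1)$. Under Almost-ETH, no polynomial-time algorithm approximates $J^{\rm opt}$ within $2^{(\log N)^{1-\varepsilon}}$ on fair instances of shortest path with testing. If Almost-ETH also holds for randomized algorithms, no efficient policy has this ratio. Both statements hold for undirected graphs and for directed acyclic graphs, whether or not the returned path must be tested.*

*Proof.* Apply Theorem 2.5 with $\varepsilon/2$. Since $N\le n^5$, Observation 2.8 gives $K/k\ge4\cdot2^{(\log N)^{1-\varepsilon}}$. Now use Lemmas 2.3, 2.6 and 2.7. The reduction behind Theorem 2.5 is deterministic, so a randomized distinguisher contradicts the randomized hypothesis. ∎

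## 3 1-Median with Testing

We now turn to polynomial factors. Section 3.2 encodes an interactive proof as a chain of short states. Section 3.3 builds a hash function from fair coefficients, and Section 3.4 shows that few tests are unlikely to produce a false proof. These three sections are stated generally enough to be reused in Section 4. Section 3.5 builds the network.

### 3.1 Problem Formulation

We are given a directed multigraph and a set of client vertices. A solution is a vertex, called the median, together with a directed path from it to each client. Its value is the sum of the lengths of these paths. Thus $x_e$ is the number of paths that use arc $e$, and each arc has its own coefficient.

### 3.2 Interactive Proofs and Chains

Deciding whether a quantified Boolean formula $\Phi$ is true is PSPACE-complete. Let $n$ be the length of $\Phi$.

**Theorem 3.1** (Shamir, 1992; Shen, 1992). *There are $R,d\le\operatorname{poly}(n)$ such that for every $\lambda\ge1$ there is an $R$-round protocol of the following form. In each round the prover sends a message of $d\lambda$ bits and receives a challenge in $\{0,1\}^\lambda$. The verifier then accepts or rejects the transcript in deterministic time $\operatorname{poly}(n,\lambda)$.*

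1. *If $\Phi$ is true, some prover strategy is accepted for all challenges.*
2. *If $\Phi$ is false, certain transcripts of $0,1,\dots,R$ full rounds are* doomed. *The empty transcript is doomed, and doomed transcripts of $R$ rounds are rejected. After a shorter doomed transcript and any message, all but at most $d$ challenges give a doomed transcript.*

This is Shen's protocol over $GF(2^\lambda)$, whose messages are polynomials of degree less than $d$. A transcript is doomed if one of the verifier's checks has failed or the current claim is false.

Take a circuit of fan-in two for the verifier's decision, and let $\ell$ be $Rd\lambda$ plus the number of its gates. Consider a sequence
$$h_0=0,\ b_1,\ h_1,\ b_2,\ h_2,\ \dots,\ b_\ell,\ h_\ell,\qquad b_i\in\{0,1\},\quad h_i\in\{0,1\}^\lambda .$$
It encodes a transcript, in which the $j$th message is the $j$th group of $d\lambda$ bits $b_i$, and the $j$th challenge is $h_{jd\lambda}$.

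Let $\Psi$ be the usual CNF formula stating that the remaining bits $b_i$ are the gate values on this transcript and that the circuit accepts. Its clauses are nonempty and mention neither $h_0$ nor $h_\ell$. There is an absolute constant $a_0\ge1$ such that, for $\lambda\le n$, the numbers $d$ and $\ell$ and the number of clauses are all at most $n^{a_0}$.

**Definition 3.2.** A *link* in layer $i\in[\ell]$ is a triple $(h,b,h')$, with *source* $h$, *input* $(h,b)$ and *target* $h'$. The link, and also its input, *satisfies* a clause if setting $h_{i-1}=h$ and $b_i=b$ makes one of the clause's literals true.

Consider a sequence of links in consecutive layers, in which each target is the next source. It is a *prefix* if it starts in layer $1$ with source $0$, a *suffix* if it ends in layer $\ell$, and a *chain* if it is both. The empty prefix ends at $0$.

A set of links *certifies* $\Phi$ if, for some $z$, it contains a chain ending at $z$ and, for every clause, a suffix ending at $z$ in which some link satisfies the clause.

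Different clauses may use different suffixes. This is why the deterministic problems we construct are easy.

### 3.3 A Hash Function from Fair Coefficients

Fix integer constants $D\ge6$ and $r\ge1$. Now let $\kappa$ be the power of two in $[n,2n)$. Put $B=(6\kappa)^D$, and let $f$ be the least integer with
$$F:=2^f\ \ge\ n^{4a_0}B^{2r}.\tag{2}$$
Set $\lambda=Df-2$ and $g=f-\log\kappa$. Both are $O(\log n)$.

A *digit* is a string of $f$ bits, and a *key* is a string of $D$ digits. We identify the keys with the field $\mathbb F=GF(2^{\lambda+2})$, so that addition is bitwise XOR.

A *block* consists of $F$ disjoint switches of $g$ coefficients each, one switch for every digit. The number of its open switches is binomial with mean $\kappa$. The block is *good* if this number lies between $1$ and $6\kappa$, which fails with probability at most $e^{-\kappa}+2^{-6\kappa}$. We use polynomially many disjoint blocks, so all of them are good except with negligible probability.

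**Definition 3.3.** A *product cell* has $D$ blocks. It *contains* the key $(\alpha^1,\dots,\alpha^D)$ if, for each $j$, switch $\alpha^j$ of block $j$ is open.

A *tree cell* has a block for every string of fewer than $D$ digits. It *contains* the key if, for each $j$, switch $\alpha^j$ of block $(\alpha^1,\dots,\alpha^{j-1})$ is open.

**Lemma 3.4.** *Let $S$ be the set of keys contained in a cell of either kind. For every $\beta\in\mathbb F$, the set $S+\beta$ has the same distribution as $S$. If all blocks are good, then $1\le|S|\le B$, and at most $DFg$ tests find a key whose $D$ switches have all been tested and are open.*

*Proof.* For every $j$, add $\beta^j$ to each digit that occupies position $j$ in the index of a switch or block. This permutes the switches, which are i.i.d., and it maps $S$ to $S+\beta$. If the blocks are good, there are between $1$ and $6\kappa$ choices for each successive digit of a key. Testing one block finds these choices. ∎

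Let $E_1,\dots,E_r:\{0,1\}^{\lambda+1}\to\{0,1\}^m$ be *address maps*, with $m=O(\log n)$. Create a separate cell $(i,j,y)$ for every $i\in[\ell]$, $j\in[r]$ and $y\in\{0,1\}^m$. The *cells of an input* $u$ in layer $i$ are $(i,j,E_j(u))$ for $j\in[r]$.

Write $\bar u=(1,u)$, which is a nonzero element of $\mathbb F$. Let $\pi:\mathbb F\to\{0,1\}^\lambda$ delete the first two bits.

**Definition 3.5.** A link with input $u$ and target $h'$ is *valid* if the $r$ cells of its input contain keys $\alpha_1,\dots,\alpha_r$, respectively, such that
$$h'=\pi\big((\alpha_1+\dots+\alpha_r)\,\bar u\big).\tag{3}$$

### 3.4 Completeness and Soundness

**Lemma 3.6.** *Suppose $\Phi$ is true. There is a policy with at most $\ell rDFg$ tests that, whenever all blocks are good, finds a chain of valid links satisfying all clauses. It tests all switches of the keys used in this chain.*

*Proof.* Start at $h_0=0$. In layer $i$, let $b_i$ be the prover's next bit or, after the last round, the value of the next gate. This bit depends only on the part of the chain already built. Find a key in each cell of $(h_{i-1},b_i)$ by Lemma 3.4, and define $h_i$ by (3). The prover is accepted for all challenges, so the resulting sequence satisfies $\Psi$. ∎

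A policy *reads* a cell when it first tests one of its coefficients. For the analysis, we then reveal the entire cell. An input in a given layer is *complete* once all its $r$ cells have been read. A link is *known* if it is valid and its input is complete. The policy may also test coefficients that belong to no cell.

**Lemma 3.7.** *Suppose $\Phi$ is false. Let $Y$ be the number of complete inputs, over all layers, when a deterministic policy stops, and suppose that always $Y\le A$, where $A\ge1$. Then the known links certify $\Phi$ with probability at most $\eta\,\mathbb E[Y]$ plus a negligible term, where*
$$\eta=3dAB^{2r}2^{-\lambda}.$$

*Proof.* We follow three properties, all of which hold initially.

- (I0) Every cell read contains at most $B$ keys.
- (I1) Distinct known links in the same layer have distinct targets.
- (I2) In every prefix of known links, the completed rounds form a doomed transcript.

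*Step 1: The properties exclude certification.* Suppose that the known links certify $\Phi$ with endpoint $z$. Trace backwards from $z$. By (I1), every known suffix ending at $z$ is part of the known chain ending at $z$. That chain therefore satisfies all clauses, so its transcript is accepted. This contradicts (I2).

Property (I0) fails with negligible probability. It remains to bound the probability that a read, made while all three properties hold, preserves (I0) and destroys (I1) or (I2).

*Step 2: Targets to avoid.* Condition on the history before such a read. Let $i$ be the layer of the new cell, and let $U$ be the set of inputs that become complete. The new known links are exactly the valid links in layer $i$ with inputs in $U$.

Let $Z$ consist of the targets of the previously known links in layer $i$ and the sources of the known links in layer $i+1$. By (I0), $|Z|\le AB^r$.

For $u=(h,b)\in U$, define $Z_u$ as follows. Suppose that $i=jd\lambda$ for some $j\le R$, and that a known prefix of $i-1$ links ends at $h$. This prefix is unique by (I1), and its first $j-1$ rounds are doomed by (I2). Together with $b$, it determines the $j$th message. Let $Z_u$ be the set of at most $d$ challenges after which the transcript is not doomed. In all other cases let $Z_u=\emptyset$. The sets $U$, $Z$ and $Z_u$ are all determined before the read.

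Suppose that every new link with input $u$ has its target outside $Z\cup Z_u$, and that new links with different inputs have different targets. Distinct links with the same input have distinct targets by definition, so (I1) is preserved. Any new known prefix contains a new link. It must end with that link, because the link's target is not the source of a known link in layer $i+1$. The definition of $Z_u$ then shows that (I2) is preserved.

*Step 3: The probability of failing to avoid them.* The new cell is independent of the history. By Lemma 3.4, we may generate its key set as $S_0+\beta$, where $S_0$ has the cell's distribution and $\beta$ is independent and uniform in $\mathbb F$. Condition on $S_0$, and assume $|S_0|\le B$.

Each $u\in U$ uses the new cell exactly once in (3). Its targets are therefore the values $\pi((\gamma+\beta)\bar u)$, where $\gamma$ ranges over a set of at most $B^r$ elements that does not depend on $\beta$. Each such value is uniform, because $\bar u\ne0$. For $u\ne u'$, the difference of two such values is
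$$\pi\big(\gamma\bar u+\gamma'\bar u'+\beta(\bar u+\bar u')\big),$$
which is also uniform. Since $|U|\le A$, the supposition in Step 2 fails with probability at most
$$\big(|U|B^r(AB^r+d)+|U|^2B^{2r}\big)2^{-\lambda}\le\eta|U|.$$
Each input becomes complete only once. Summing over the reads and taking expectations proves the lemma. ∎

### 3.5 Hardness of 1-Median with Testing

**Theorem 3.8.** *For every fixed $\varepsilon\in(0,1/4)$, it is PSPACE-hard to approximate $J^{\rm opt}$ within $N^{1/4-\varepsilon}$ on fair instances of 1-median with testing in directed acyclic multigraphs with $N$ arcs. No efficient policy has this ratio unless BPP = PSPACE.*

*Proof.* Take $r=1$, let $E_1$ be the identity, and use tree cells. A *wire* is a bundle of $n$ parallel arcs whose coefficients belong to no cell. Except with negligible probability, every wire has an open arc.

*The network.* There is a vertex $(i,h)$ for each $0\le i\le\ell$ and $h\in\{0,1\}^\lambda$. There is a client for every clause, and there are two more clients, *top* and *bottom*. For each layer $i$ and input $u=(h,b)$, we add the following.

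1. A tree whose vertices are the strings of at most $D$ digits. The string $(\alpha^1,\dots,\alpha^j)$ has a directed path of $g$ arcs to its parent. This path is switch $\alpha^j$ of block $(\alpha^1,\dots,\alpha^{j-1})$ in the cell of $u$.
2. For each leaf $\alpha$, a wire from $(i,\pi(\alpha\bar u))$ to that leaf.
3. Wires from the root of the tree to $(i-1,h)$ and to the client of each clause that $u$ satisfies in layer $i$.

Finally, add a wire from every $(\ell,z)$ to *top*, and a wire from $(0,0)$ to *bottom*.

The network is acyclic. The vertices that can reach all clients are exactly the vertices $(\ell,z)$. There are $\ell2^{\lambda+1}$ trees with fewer than $2^{\lambda+3}$ vertices each, so by (2),
$$N\le2^{2\lambda}n^{2a_0+2}\le F^{2D+1}.$$

*True formulas.* Run the policy of Lemma 3.6. Then test the $2\ell$ wires along the chain, and one wire from the chain to each client. Except with negligible probability, this gives open paths from $(\ell,h_\ell)$ to all clients. The number of tests is at most $\ell DFg+n(2\ell+n^{a_0}+2)\le F^2$. So $X$ is $k$-easy for $k=F^2$.

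*False formulas.* A path that enters a tree runs from a leaf to the root. If its arcs were all tested and found open, then the cell was read and contains that leaf as a key, so the corresponding link is known. Hence a tested open path from $(\ell,z)$ to a clause client gives a known suffix that ends at $z$ and satisfies the clause. A tested open path to *bottom* gives a known chain. Success therefore implies that the known links certify $\Phi$.

Each test completes at most one input, so $Y\le T$. Consider policies with at most $K_0=\lfloor\sqrt{2^\lambda/F}\rfloor$ tests, and apply Lemma 3.7 with $A=K_0$. By (2), $\eta\le FK_02^{-\lambda}\le1/K_0$. By Lemma 2.4, $X$ is $K$-hard for $K=\lfloor K_0/3\rfloor=\Theta(F^{(D-1)/2})$.

*The gap.* We have
$$K/k=\Omega\big(F^{(D-5)/2}\big)=\Omega\big(N^{(D-5)/(4D+2)}\big).$$
For a large enough constant $D$, this exceeds $4N^{1/4-\varepsilon}$. The reduction is deterministic and takes polynomial time, so Lemma 2.3 and the discussion after it finish the proof. ∎

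## 4 Linear Programming with Testing

The network of Section 3 loses in the exponent twice. Its cells are large, and a collision appears once about the square root of their number have been read. We remove the first loss by using product cells, and the second by letting many inputs share each cell.

### 4.1 Problem Formulation

In *linear programming with testing*, the feasible region is given by explicit linear constraints on nonnegative variables $(x,y)$. The objective is $\sum_{i=1}^NW_ix_i$, so the variables $y$ have cost zero.

Our programs come from directed acyclic graphs with a source and a sink, in which some arcs carry a label in $[N]$. The vector $y$ is a unit flow from the source to the sink, and $x_i$ is the total flow on the arcs labeled $i$. The feasible vectors $x$ form the convex hull of the set $X$ of label-count vectors of paths. A policy gains nothing by returning a point of the hull outside $X$. The deterministic problem is a shortest-path computation, in which arcs with the same label share a coefficient.

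### 4.2 Short Addresses

We use somewhere condensers, which originate with Barak et al. (2005) and Raz (2005). A random variable has min-entropy at least $b$ if none of its values has probability above $2^{-b}$.

**Theorem 4.1** (Zuckerman, 2007). *For all constants $\delta,\theta\in(0,1)$ there are constants $r$ and $\xi>0$ with the following property. For all large $\tau$, there are polynomial-time computable maps $E_1,\dots,E_r:\{0,1\}^\tau\to\{0,1\}^m$ with $m\ge\xi\tau$. If $u$ has min-entropy at least $\delta\tau$, then $(E_1(u),\dots,E_r(u))$ is within total variation distance $2^{-\Omega(\tau)}$ of a mixture of distributions, in each of which some coordinate has min-entropy at least $(1-\theta)m$.*

Fix $\varepsilon\in(0,1)$, and take $\delta=1/5$ and $\theta=\varepsilon/4$. Put
$$K_0=\big\lfloor2^{(1-\varepsilon/4)m-1}\big\rfloor.$$

**Lemma 4.2.** *Let $Y_1,\dots,Y_r\subseteq\{0,1\}^m$ have at most $K_0$ elements each. Then fewer than $2^{\tau/5}$ strings $u$ satisfy $E_j(u)\in Y_j$ for all $j$. In particular, $K_0<2^{\tau/5}$ and $m=O(\tau)$.*

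*Proof.* Otherwise, let $u$ be uniform on these strings. The event that $E_j(u)\in Y_j$ for all $j$ has probability $1$. By Theorem 4.1, its probability is at most $1/2+o(1)$, a contradiction. For the last statement, let the sets $Y_j$ be the images of any $\min\{K_0,2^\tau\}$ strings. ∎

### 4.3 A Tight Bound

Use the construction of Section 3.3 with this $r$, with an integer $D\ge\max\{6,\,16/(\varepsilon\xi)\}$, and with product cells. Take the address maps from Theorem 4.1 with $\tau=\lambda+1=Df-1$. Set
$$k=\ell rDFg,\qquad K=\lfloor K_0/3\rfloor.$$
The number of coefficients is $N=k2^m$.

The graph is the configuration graph of the following nondeterministic procedure. To *check* a coefficient means to traverse an arc with that label. All other arcs are unlabeled.

> **Procedure 2.** Choose $z\in\{0,1\}^\lambda$. Then, for each clause of $\Psi$ in turn:
>
> 1. Set $h=0$ and lower a flag.
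> 2. For $i=1,\dots,\ell$:
>    - Choose a bit $b$, and set $u=(h,b)$ and $\sigma=0$. Raise the flag if $u$ satisfies the clause in layer $i$.
>    - For $j=1,\dots,r$, choose a key $\alpha$, check the $Dg$ coefficients of its switches in cell $(i,j,E_j(u))$, and add $\alpha$ to $\sigma$.
>    - Set $h=\pi(\sigma\bar u)$.
> 3. Continue only if $h=z$ and the flag is raised.
>
> After the last clause, go to the sink.

A configuration consists of $z,h,b,\sigma,\alpha$, the flag and the counters. It has $O(\log n)$ bits, so the graph can be built in polynomial time. The graph is acyclic, because the counters only advance. It has a path from the source to the sink, since every link can be obtained from some keys, and each single clause can be satisfied by a chain with any endpoint. Every such path has the same number $L$ of labeled arcs.

**Lemma 4.3.** *If $\Phi$ is true, then $X$ is $k$-easy. If $\Phi$ is false, then $X$ is $K$-hard. Moreover, $K/(kN^{1-\varepsilon})\to\infty$.*

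*Proof.* If $\Phi$ is true, run the policy of Lemma 3.6, and use its chain and keys for every clause.

Suppose $\Phi$ is false. A path whose labels were all tested and found open gives, for each clause, a chain of known links that satisfies the clause and ends at the common value $z$. So success implies that the known links certify $\Phi$.

A policy with at most $K_0$ tests reads at most $K_0$ cells. By Lemma 4.2, it completes at most $A=\ell2^{\tau/5}$ inputs. In Lemma 3.7 we then have
$$\eta\,\mathbb E[Y]\le\eta A=6d\ell^2B^{2r}2^{-3\tau/5}\le F\,2^{-3\tau/5}\le2^{-\tau/5}<1/K_0 .$$
Here we used (2), then $f\le2\tau/5$, and then Lemma 4.2. If $T\ge1$, the bound is at most $\mathbb E[T]/K_0$. So Lemma 2.4 shows that $X$ is $K$-hard.

Finally, $m\ge\xi Df/2\ge8f/\varepsilon$, and so $k\le F^2\le2^{\varepsilon m/4}$. It follows that
$$K/k=\Omega\big(2^{(1-\varepsilon/2)m}\big),\qquad N^{1-\varepsilon}\le2^{(1+\varepsilon/4)(1-\varepsilon)m}\le2^{(1-3\varepsilon/4)m}.$$
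The ratio of these two quantities tends to infinity. ∎

**Theorem 4.4.** *For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to approximate $J^{\rm opt}$ within $N^{1-\varepsilon}$ on fair instances of linear programming with testing that have $N$ random coefficients and size polynomial in $N$. No efficient policy has ratio $N^{1-\varepsilon}$ unless BPP = PSPACE, whereas Policy 1 has ratio $N$.*

*Proof.* Combine Lemma 4.3 with Lemma 2.3, the discussion after it, and Proposition 2.1. The size is polynomial in $n$, and $n\le N$. ∎

### 4.4 The Stopping Decision and Other Consequences

Throughout this subsection, $\varepsilon\in(0,1)$ is fixed.

**Corollary 4.5** (Stopping Rule). *For linear programs with $N$ independent coefficients of equal mean, it is PSPACE-hard to distinguish the following cases.*

1. *Stopping at once is optimal for every $c\ge1$.*
2. *Even for $c=N^{1-\varepsilon}$, we have $J^{\rm opt}\le J^{\rm stop}/2$, where $J^{\rm stop}>0$.*

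*Proof.* Add an arc from the source to the sink, with a new coefficient that always equals $K$. All means are $K$, and $J^{\rm stop}=K$. If $\Phi$ is false, the proof of Lemma 2.3 still gives a lower bound of $K$ for every $c\ge1$. If $\Phi$ is true, run the easy policy and take the new arc on failure. This costs at most $ck+o(1)$, which is at most $K/2$ by Lemma 4.3. ∎

In a *stochastic shortest path* problem, the planner chooses the outgoing arc at some vertices, and at the others it is drawn with known probabilities. The value of a routing plan is its expected length. Tests are made before the plan is chosen. In this problem, no coefficient needs to be shared between arcs.

**Corollary 4.6.** *The lower bounds of Theorem 4.4 hold for acyclic stochastic shortest path with testing, with $c=1$, where $N$ arcs have i.i.d. lengths uniform on two values and all other arcs have length zero.*

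*Proof.* For each label $i$, create a vertex $o_i$ whose only outgoing arc leads to the sink and has length $W_i$. Replace every arc labeled $i$ by a random move that goes to $o_i$ with probability $1/L$, and otherwise to the arc's original head.

A deterministic routing plan corresponds to a path of the original graph. Its $j$th check receives weight $L^{-1}(1-1/L)^{j-1}\ge1/(3L)$ in the objective. Give the coefficients mean $3LK$. Without success, every plan has conditional expected length at least $K$. The proof of Lemma 2.3 now gives the same bounds, $2k$ and $K$. ∎

The *regret* of a policy is its expected payment minus $\mathbb E\varphi(W)$. It is unchanged by adding a constant to the objective, and so it also applies to the profit formulation of Attias (2016). To *evaluate* a Boolean function is to test its variables until they determine its value.

**Corollary 4.7.** *Each of the following is PSPACE-hard to approximate within $N^{1-\varepsilon}$:*

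1. *the least regret on fair instances of linear programming with testing;*
2. *the least expected number of tests needed to evaluate a given monotone circuit on $N$ independent uniform bits.*

*Proof.* Add a route from the source to the sink made of $K$ wires in series, with a new fair coefficient on each arc. Since $nK\le k2^m$, this at most doubles $N$. Except with negligible probability the route contains an open path, so $\mathbb E\varphi(W)$ is negligible.

Success along the new route requires $T\ge K$. So if $\Phi$ is false, every policy has $\Pr(\text{success})\le2\mathbb E[T]/K$. Its expected payment is then at least $K/2$, and its regret is at least $K/2-1$. If $\Phi$ is true, the least regret is at most $2k$. Lemma 4.3 gives the first statement.

For the second, consider the function that equals $1$ when some path has only open labels. Reachability in an acyclic graph gives it a monotone circuit of polynomial size. If $\Phi$ is true, it can be evaluated with at most $2k$ expected tests. Whenever its value is $1$, a policy that evaluates it must succeed, by monotonicity. This happens with probability at least $1/2$, so if $\Phi$ is false, then $\mathbb E[T]\ge K/4$. ∎

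## 5 Concluding Remarks and Future Work

Identical distributions, a uniform testing cost and a deterministic problem solved by dynamic programming do not suffice for a useful efficient policy, unless BPP = PSPACE. This does not prove the conjecture of Attias (2016), which concerns the exact optimality of myopic policies. It shows that the greedy structure behind the known positive results cannot be weakened to polynomial-time solvability, even if we allow all efficient policies and very weak guarantees.

Our bound is tight for linear programs, but we have not shown this for the two network problems. For 1-median, the best exponent lies between $1/4$ and $1$, unless BPP = PSPACE. For ordinary shortest paths, our lower bound is subpolynomial and rests on Almost-ETH, and we have not improved the upper bound $N$. The hashing argument does not apply there, because it needs several parts of one solution to use the same coefficient. It would be interesting to know whether an efficient policy can find an open path with $\operatorname{poly}(k,\log N)$ tests whenever some policy finds one with $k$ tests.
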